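# Minty's Theorem and Rigidity of Invariant Monotonicity for Regular Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the regular kernels $\eta$ for which the extension theorem for monotone sets carries over to invariant monotone sets. Here $\eta$ is defined on a connected open subset of a real Banach space of dimension at least two. Regular means that $\eta$ is continuous, vanishes exactly on the diagonal, takes every direction near each point and, in infinite dimension, is a local homeomorphism in the first argument. Every finite invariant monotone set extends to every further point if and only if $\eta(x,y)=s(x,y)A(y)(\varphi(x)-\varphi(y))$, where $\varphi$ is a homeomorphism onto an open set, $A(y)$ is a linear isomorphism, and $s$ is symmetric and positive. As an application, we consider continuous, skew, Lipschitz and strongly monotone kernels on a Hilbert space, assumed in infinite dimension to be homeomorphisms in the first argument. For them, Minty's surjectivity theorem holds if and only if $\eta(x,y)$ is a positive multiple of $\varphi(x)-\varphi(y)$ for a homeomorphism $\varphi$ of the space.

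**Mathematics Subject Classifications.** 47H05, 26B25, 49J40, 52C25

**Key words:** invariant monotone map, maximal $\eta$-monotone operator, Minty's theorem, extension property, variational-like inclusion

## 1. Introduction

The existence theory of monotone operators rests on the surjectivity theorem of Minty (1962) and the extension theorem of Debrunner and Flor (1964). Hanson (1981) replaced the difference $x-y$ in the gradient inequality by a kernel $\eta(x,y)$, and Yang et al. (2003) made the same replacement in the definition of monotonicity. Jabarootian and Zafarani (2006) developed the resulting invariant monotonicity for set-valued maps on Banach spaces and related it to invexity through Clarke's subdifferential. Their existence theorem for variational-like inequalities requires $\eta$ to be skew and affine in the first argument. Work on variational-like inclusions allows skew, Lipschitz and strongly monotone kernels, but it builds a surjectivity condition into the definition of a maximal $\eta$-monotone operator; see Huang and Fang (2003). This leaves a basic question. For which kernels are the extension theorem and Minty's theorem true?

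The closest earlier results known to us concern two special families of kernels. If $\eta(x,y)=J(x-y)$, where $J$ is a duality mapping, invariant monotonicity is accretivity. Crandall and Liggett (1971) found maximal accretive sets which are not $m$-accretive. Cernès (1974) and Reich (1977) showed, under assumptions on the norm, that extension properties of this kind characterize Hilbert spaces. If $\eta(x,y)=\exp_y^{-1}x$ on a Hadamard manifold, Li et al. (2009) proved Minty's theorem for everywhere defined fields, and Kristály et al. (2016) showed that affinity of this kernel forces flatness. Chaipunya (2026) gave negative and partial positive results in CAT(0) spaces. In all these works a metric geometry is given in advance.

We answer the question for regular kernels (Assumption R below) on connected open subsets of Banach spaces of dimension at least two. The kernel need not be differentiable or come from a metric. Theorem 5.1 states that finite invariant monotone sets can always be extended if and only if

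$$\eta(x,y)=s(x,y)A(y)\big(\varphi(x)-\varphi(y)\big)\qquad(x\ne y),\tag{1.1}$$

where $\varphi$ is a change of variables, $A(y)$ is a linear isomorphism, and $s$ is symmetric and positive. For such a kernel, invariant monotone maps are ordinary monotone maps written in other coordinates. Theorem 6.1 treats continuous, skew, Lipschitz and strongly monotone kernels on a Hilbert space, assumed in infinite dimension to be homeomorphisms in the first argument. For them, Minty's theorem holds exactly when (1.1) holds with $A(y)=I$ and $\varphi$ a homeomorphism of the whole space. Thus, within these classes, no new notion of monotonicity retains the respective theorem.

The proof reconstructs a projective space from the kernel. It borrows two ideas from the statics of frameworks: the duality between expansive motions and stresses, as in Connelly et al. (2003), and Grassmann's representation of forces by bivectors, for which see Izmestiev (2009). In statics the bivectors come from a given geometry. Here we obtain the geometry from the stresses.

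## 2. Preliminaries

Let $X$ be a real Banach space with $\dim X\ge2$, let $K\subset X$ be non-empty, open and connected, and let $\eta:K\times K\to X$. We write

$$e_y(x)=\eta(x,y),\qquad \operatorname{dir}v=v/\|v\|\quad(v\neq0).$$

Set-valued maps may have empty values and are identified with their graphs.

DEFINITION 2.1. A set $T\subset K\times X^*$ is *invariant monotone* if

$$\langle v,\eta(x,y)\rangle+\langle u,\eta(y,x)\rangle\le0\quad\text{for all }(x,u),(y,v)\in T.$$

It is *maximal* if no larger subset of $K\times X^*$ is invariant monotone.

DEFINITION 2.2. The kernel $\eta$ has the *extension property* if, for every finite invariant monotone set $G$ and every $y\in K$, there is $v\in X^*$ such that $G\cup\{(y,v)\}$ is invariant monotone.

We call $\eta$ *regular* if it satisfies the following assumption.

ASSUMPTION R.

- (R1) *$\eta$ is continuous, and $\eta(x,y)=0$ if and only if $x=y$.*
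- (R2) *For every $y\in K$ and $v\ne0$, there are points $x\neq y$ arbitrarily close to $y$ with $\operatorname{dir}e_y(x)=\operatorname{dir}v$.*
- (R3) *If $\dim X=\infty$, then each $e_y:K\to X$ is a local homeomorphism.*

The following facts are taken from Chapter II of Brézis (1973).

LEMMA 2.1. *In a Hilbert space, the sum of a maximal monotone operator and an everywhere defined continuous monotone map is maximal monotone. A maximal monotone operator whose inverse is bounded on bounded sets is surjective.*

The next lemma is the classical argument for monotone sets.

LEMMA 2.2. *Suppose that $\eta(x,x)=0$ and that (1.1) holds with a map $\varphi:K\to X$, isomorphisms $A(y)$ of $X$, and a symmetric positive function $s$. Then $T$ is invariant monotone if and only if $\{(\varphi(x),A(x)^*u):(x,u)\in T\}$ is monotone, and $\eta$ has the extension property.*

*Proof.* The first assertion follows by substitution. Let $\{(x_i,u_i)\}$ be finite and invariant monotone, and put $p_i=\varphi(x_i)$, $w_i=A(x_i)^*u_i$ and $q=\varphi(y)$. We must solve the system $\langle v,A(y)(p_i-q)\rangle\le\langle w_i,p_i-q\rangle$. If it has no solution, Farkas' lemma gives $\lambda_i\ge0$ with $\sum\lambda_i=1$, $\sum\lambda_ip_i=q$ and $\sum\lambda_i\langle w_i,p_i-q\rangle<0$. But the last sum equals $\frac12\sum_{i,j}\lambda_i\lambda_j\langle w_i-w_j,p_i-p_j\rangle\ge0$. □

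LEMMA 2.3. *Let $\eta$ be regular and have the extension property.*

(1) *Let $y,x_1,\dots,x_m$ be distinct, and let $\sum\lambda_ie_y(x_i)=0$ with all $\lambda_i>0$. Then there are $c_{ij}=c_{ji}\ge0$ such that*

$$\lambda_ie_{x_i}(y)=\sum_{j\ne i}c_{ij}e_{x_i}(x_j),\qquad i=1,\dots,m.\tag{2.1}$$

(2) *If $w_m\to x$ and $\operatorname{dir}e_x(w_m)=d$ for all $m$, then $\operatorname{dir}e_{w_m}(x)\to-d$.*

*Proof.* (1) Let $\{(x_i,u_i)\}$ be invariant monotone, and extend it at $y$. Adding the new inequalities with weights $\lambda_i$ gives $\sum\lambda_i\langle u_i,e_{x_i}(y)\rangle\le0$. By Farkas' lemma, this linear form in $(u_1,\dots,u_m)$ is a non-negative combination of the forms $\langle u_i,e_{x_i}(x_j)\rangle+\langle u_j,e_{x_j}(x_i)\rangle$. Comparing coefficients gives (2.1).

(2) Choose $z$ with $\operatorname{dir}e_x(z)=-d$. By (1), $\operatorname{dir}e_{w_m}(x)=\operatorname{dir}e_{w_m}(z)$, which tends to $-d$. □

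We call $y$ the *centre* in (2.1), and we call the $i$th equation "(2.1) at $x_i$".

## 3. Extension Property and Flats

In this section we show that linear dependence among points does not depend on the point from which they are viewed. Throughout Sections 3 and 4, $\eta$ is regular and has the extension property. For a finite-dimensional subspace $L\subset X$, put

$$Z(y,L)=\{z\in K:e_y(z)\in L\}.$$

This set is closed in $K$ and contains $y$. By (R2), its image under $e_y$ spans $L$.

LEMMA 3.1. *Let $x,z_1,\dots,z_m\in Z(y,L)$, where $m\ge0$, and suppose that $e_x(y),e_x(z_1),\dots,e_x(z_m)$ are linearly independent. Let $\Lambda$ be the set of their combinations with all coefficients negative. If*

$$e_x(w)\in\Lambda\quad\text{and}\quad e_w(x),e_w(z_1),\dots,e_w(z_m)\text{ are independent},\tag{3.1}$$

*then $w\in Z(y,L)$. For each $v\in\Lambda$, some $w$ with $\operatorname{dir}e_x(w)=\operatorname{dir}v$ satisfies (3.1).*

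*Proof.* Apply (2.1) with centre $x$ to the points $w,y,z_1,\dots,z_m$. The equation at $w$ and (3.1) show that the coefficient of the pair $w,y$ is non-zero. The equation at $y$ then gives $e_y(w)\in L$.

Now let $w\to x$ with $\operatorname{dir}e_x(w)=\operatorname{dir}v$. Then $\operatorname{dir}e_w(x)\to-\operatorname{dir}v$ by Lemma 2.3, and $e_w(z_i)\to e_x(z_i)$. These limits are independent, so (3.1) eventually holds. □

LEMMA 3.2. *Let $\dim X<\infty$, $L\ne X$ and $x\in Z=Z(y,L)$. If $e_x(Z)$ spans $X$, then $x\in\operatorname{int}Z$.*

*Proof.* Necessarily $x\ne y$. By Lemma 3.1 with $m=0$, the convex cone generated by $e_x(Z)$ contains $\pm e_x(y)$. By the case $m=1$, it also contains $-e_x(z)$ for every $z\in Z$. Hence this cone is $X$.

Thus there are finitely many $z_i\in Z$ such that $0$ is interior to the convex hull of the $e_x(z_i)$. The same is true of the $e_w(z_i)$ for $w$ near $x$, so $-e_w(y)$ is a non-negative combination of them. Collect equal points, discard zero terms, and apply (2.1) with centre $w$. The equation at $y$ gives $e_y(w)\in L$. □

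THEOREM 3.1. *If $x\in Z(y,L)$, then $\dim\operatorname{span}e_x(Z(y,L))\le\dim L$.*

*Proof.* We may assume that $x\ne y$.

Suppose first that $\dim X=\infty$. Take $z_1,\dots,z_m$ and $w$ as in Lemma 3.1. Choose an open neighbourhood $N$ of $w$ on which $e_x$ and $e_y$ are homeomorphisms onto open sets and the independence in (3.1) persists. By Lemma 3.1, $e_y\circ(e_x|_N)^{-1}$ maps $e_x(N)\cap\Lambda$ continuously and injectively into $L$. The set $e_x(N)\cap\Lambda$ is non-empty and open in a space of dimension $m+1$. Invariance of domain gives $m+1\le\dim L$, as required.

Now let $\dim X=n<\infty$. We claim that $Z=Z(y,L)$ has empty interior whenever $L$ is a hyperplane. Suppose not. By (R2), $y\notin\operatorname{int}Z$. Since $K$ is connected, $\operatorname{int}Z$ has a boundary point $x_0\in K$. By (R1) and (R2), there are points $q_1,\dots,q_{2n-1}$ and an open ball $U\subset K$ about $x_0$ such that, for every $w\in U$, any $n$ of the vectors $e_w(q_i)$ are independent.

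Let $C$ be a component of $U\cap\operatorname{int}Z$, and put $\Gamma=U\cap\partial C$. Then $\Gamma\subset Z\setminus\operatorname{int}Z$. Since $U\not\subset Z$, the set $\Gamma$ disconnects $U$. As $n\ge2$, it is uncountable, and so it has a non-isolated point.

We show that $\operatorname{dir}e_b$ is constant on $C$ for each $b\in\Gamma$. By Lemma 3.2, $e_b(Z)$ lies in a hyperplane $L'$. At least $n$ of the points $q_i$ satisfy $e_b(q_i)\notin L'$. Let $q$ be one of them, fix $w\in C$, and put $Z_0=Z(b,\mathbb Re_b(w))$.

If $e_w(b)$ and $e_w(q)$ are independent, choose $w'\in C$ such that $e_w(w')$ has the direction of $-e_w(b)-e_w(q)$. With centre $w$, equation (2.1) at $b$ reads

$$\lambda e_b(w)=c\,e_b(w')+c'e_b(q),\qquad\lambda>0.$$

Since $e_b(w),e_b(w')\in L'$, we get $c'=0$. Thus $w'\in Z_0$ and $e_w(q)\in\operatorname{span}e_w(Z_0)$. The last conclusion also holds if $e_w(q)$ is parallel to $e_w(b)$, because $b\in Z_0$. Therefore $e_w(Z_0)$ spans $X$, and Lemma 3.2 gives $w\in\operatorname{int}Z_0$. So $\operatorname{dir}e_b$ is locally constant on $C$. It has a constant value $d(b)$ on $C$, and by continuity also on $\Gamma\setminus\{b\}$.

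Take $b,b_m\in\Gamma$ with $b_m\to b$ and $b_m\neq b$. Evaluation at a fixed point of $C$ gives $d(b_m)\to d(b)$. On the other hand, $\operatorname{dir}e_b(b_m)=d(b)$, so Lemma 2.3 gives $d(b_m)=\operatorname{dir}e_{b_m}(b)\to-d(b)$. This contradiction proves the claim.

Let $L$ be a hyperplane with $x\in Z(y,L)$. Two applications of the claim and Lemma 3.2 give hyperplanes $L',L''$ with

$$Z(y,L)\subset Z(x,L')\subset Z(y,L'').$$

Then $L\subset L''$, so the three sets coincide. The same argument applies with $x$ and $y$ interchanged. Taking intersections, we see that the equation $Z(y,L)=Z(x,L')$ defines an order isomorphism between the subspaces $L\ni e_y(x)$ and the subspaces $L'\ni e_x(y)$. It preserves lengths of chains, and hence dimension. □

By Theorem 3.1, the following definition is independent of the choice of $x$.

DEFINITION 3.1. A set $S\subset K$ has *rank* $k<\infty$ if $\dim\operatorname{span}e_x(S)=k$ for $x\in S$. A *flat* is a set $F=Z(y,L)$, and a *line* is a flat of rank one. A *frame* of a flat of rank $k$ is a subset of $k+1$ points having rank $k$.

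For $x\in F$, write $H_x=H_x(F)=\operatorname{span}e_x(F)$. The set $Z(x,H_x)$ contains $F$ and has the same rank. Viewing it from $y$, we obtain $F=Z(x,H_x)$.

Each non-empty finite set $S$ lies in a smallest flat, namely $Z(x,\operatorname{span}e_x(S))$ for $x\in S$. We call it the flat spanned by $S$. By (R2), a frame of a subflat of $F$ extends to a frame of $F$. If $a_0,\dots,a_k$ is a frame of $F$, then the $e_x(a_i)$ span $H_x$ for every $x\in F$. We say that the frame *surrounds* $x$ if $\sum\lambda_ie_x(a_i)=0$ with all $\lambda_i>0$.

LEMMA 3.3. *Let $F$ be a flat of rank $k\ge2$.*

(1) *The complement of finitely many proper subflats is dense in $F$.*

(2) *The points surrounded by a given frame form an open subset of $F$.*

(3) *If $o\in F$ and $e_o(a_0),\dots,e_o(a_k)$ span $H_o$ and satisfy a linear relation with positive coefficients, then $a_0,\dots,a_k$ is a frame of $F$.*

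*Proof.* (1) Let $x\in F$. The subflats which miss $x$ miss a neighbourhood of $x$. The others correspond to finitely many proper subspaces of $H_x$. Apply (R2) to a vector of $H_x$ outside these subspaces.

(2) The linear relations among the $e_x(a_i)$ form a one-dimensional subspace of $\mathbb R^{k+1}$ for every $x\in F$. This subspace therefore depends continuously on $x$.

(3) By (2.1) at $a_0$, removing $o$ from $\{o,a_0,\dots,a_k\}$ does not lower the rank. □

## 4. Extension Property and Bivectors

In this section we construct homogeneous coordinates on $K$. Let $F$ be a flat of rank $k\ge2$. Let $W_F$ be the quotient of the algebraic direct sum $\bigoplus_{x\in F}H_x$ by the relations

$$\iota_xe_x(y)+\iota_ye_y(x)=0\qquad(x,y\in F),$$

where $\iota_x:H_x\to W_F$ denotes the canonical map. Put

$$x\vee y=\iota_xe_x(y)=-\,y\vee x,\qquad E_x=\iota_xH_x.$$

LEMMA 4.1. *For every frame $a_0,\dots,a_k$ of $F$, the elements $a_i\vee a_j$, $i<j$, form a basis of $W_F$. Consequently each $\iota_x$ is injective, and $E_x\cap E_y=\mathbb R(x\vee y)$ for $x\ne y$.*

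*Proof.* The space $E_x$ is spanned by the elements $x\vee a_i\in E_{a_i}$, and $E_{a_i}$ is spanned by the $a_i\vee a_j$. So the given elements span $W_F$, and it suffices to prove their independence for one frame. The consequences follow by including $x$ and $y$ in a frame.

For functionals $u_x\in H_x^*$, put $\rho(x,y)=u_x(e_x(y))+u_y(e_y(x))$. Linear functionals on $W_F$ are the families $(u_x)_{x\in F}$ with $\rho=0$. Whenever Lemma 2.3(1) applies to points of $F$, it gives

$$\sum_i\lambda_i\rho(y,x_i)=\sum_{i<j}c_{ij}\rho(x_i,x_j).\tag{4.1}$$

Fix $o\in F$. By (R2) and Lemma 3.3, some frame $a_0,\dots,a_k$ surrounds $o$. Let $U$ be the relatively open set of points which it surrounds. Prescribe the numbers $u_{a_i}(e_{a_i}(a_j))$ to be the entries of an arbitrary skew-symmetric matrix. We shall extend this family to $F$ with $\rho=0$, which proves independence.

For $x\in U$, define $u_x$ by $\rho(x,a_i)=0$ for $i\ge1$. By (4.1), also $\rho(x,a_0)=0$.

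Let $x,x'\in U$ be distinct. Extend $u_{a_0},\dots,u_{a_k},u_x$ to $X$ by the Hahn–Banach theorem, and apply the extension property at $x'$. The resulting functional at $x'$ gives $\rho(x',a_i)\le0$ and $\rho(x',x)\le0$. By (4.1), the first inequalities are equalities, so this functional agrees with $u_{x'}$ on $H_{x'}$. Thus $\rho(x',x)\le0$ for our family. The same argument applies to its negative. Hence $\rho=0$ on $U\times U$.

Let $y\in F$ lie outside $U$ and outside the frame. By (R2) and Lemma 3.3, choose $b_1,\dots,b_k\in U$ such that $y,b_1,\dots,b_k$ is a frame surrounding $o$. Define $u_y$ by $\rho(y,b_i)=0$. By (4.1), $\rho(y,x)=0$ for every $x\in U$ surrounded by this new frame. We have now defined $u$ on $F$. For every $y\in F$ there is a relatively open set $U_y$, with $o\in U_y\subset U$, on which $\rho(y,\cdot)=0$.

Finally, let $y\ne y'$ in $F$. Choose $x\in U_y\cap U_{y'}$ off the line through $y$ and $y'$. Then choose $w\in U_y\cap U_{y'}$ such that $e_x(w)$ has the direction of $-e_x(y)-e_x(y')$. Apply (4.1) with centre $x$ to $y,y',w$. It reduces to $c\,\rho(y,y')=0$, where $c$ is the coefficient of the pair $y,y'$. If $c=0$, then (2.1) at $y$ shows that $\{x,y,w\}$ has rank one. This is impossible, since $e_x(y)$ and $e_x(w)$ are independent. Hence $\rho(y,y')=0$. □

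DEFINITION 4.1. A *model* of $F$ consists of a vector space $V$ of dimension $k+1$, a linear isomorphism $\theta:\Lambda^2V\to W_F$, and non-zero vectors $\hat x\in V$, given up to scalar factors, such that $\theta(\hat x\wedge V)=E_x$ for all $x\in F$.

By Lemma 4.1, distinct points $x,y$ have independent vectors in any model, and $\theta(\hat x\wedge\hat y)$ is a non-zero multiple of $x\vee y$. In particular, a frame gives a basis of $V$.

LEMMA 4.2. *Every flat $F$ of rank $k\ge2$ has a model.*

*Proof.* Fix a frame $a_0,\dots,a_k$, and call the flats spanned by $k$ of its points *facets*. If $x\in F$ lies on no facet, there is a relation $\sum\lambda_i(x)e_x(a_i)=0$ with all $\lambda_i(x)\ne0$. Write

$$\lambda_i(x)\,a_i\vee x=\sum_{j\ne i}c_{ij}(x)\,a_i\vee a_j.$$

The left sides add up to zero, so $c_{ij}(x)=c_{ji}(x)$. Moreover $c_{ij}(x)\ne0$, since $x$ is not on the facet omitting $a_j$.

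Fix a point $o$ on no facet. Let $p_0,\dots,p_k$ be a basis of $V=\mathbb R^{k+1}$, and identify $W_F$ with $\Lambda^2V$ by $c_{ij}(o)\,a_i\vee a_j=p_i\wedge p_j$.

Suppose first that $x$ lies on no facet and on no flat spanned by $o$ and $k-1$ points of the frame. Put $r_{ij}=c_{ij}(x)/c_{ij}(o)$ and

$$f_i=\lambda_i(o)\,a_i\vee o=\sum_{j\neq i}p_i\wedge p_j,\qquad g_i=\lambda_i(x)\,a_i\vee x=\sum_{j\ne i}r_{ij}\,p_i\wedge p_j.$$

The $f_i$ span $E_o$ and the $g_i$ span $E_x$. Up to a factor, the only relations are $\sum f_i=0$ and $\sum g_i=0$. Write $\ell=o\vee x=\sum t_if_i=\sum t_i'g_i$. Then

$$t_i-t_j=r_{ij}(t_i'-t_j').\tag{4.2}$$

The $t_i$ are distinct, because $t_i=t_j$ would put $x$ on the flat spanned by $o$ and the $a_l$ with $l\ne i,j$. Since $k\geq2$, it follows that no $a_i$ lies on the line through $o$ and $x$.

Choose a third point $z$ on this line. By Theorem 3.1, the vectors $e_{a_i}(o),e_{a_i}(x),e_{a_i}(z)$ span a plane and are pairwise independent. Hence

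$$a_i\vee z=\alpha_i(f_i+\mu_ig_i),\qquad\alpha_i\mu_i\ne0.$$

Suppose that $\sum\gamma_if_i\in\mathbb R\ell$. Then $\sum\gamma_i(f_i+\mu_ig_i)\in E_z\cap E_x=\mathbb R\ell$, and so $\sum\gamma_i\mu_ig_i\in\mathbb R\ell$. Thus coordinatewise multiplication by $(\mu_i)$ maps $\operatorname{span}\{\mathbf 1,t\}$ onto $\operatorname{span}\{\mathbf 1,t'\}$, where $\mathbf 1=(1,\dots,1)$. Comparing $2\times2$ minors, we find $\kappa\ne0$ such that

$$\mu_i\mu_j(t_i-t_j)=\kappa(t_i'-t_j').$$

By (4.2), $r_{ij}=\kappa/(\mu_i\mu_j)$. With $\hat x=\sum p_j/\mu_j$, we get $g_i=(\kappa/\mu_i)\,p_i\wedge\hat x$. Therefore $E_x=\hat x\wedge V$.

By Lemma 3.3, an arbitrary $x\in F$ is a limit of points $x_m$ of the kind just treated. We may assume that the $\hat x_m$ are unit vectors converging to some $\hat x$. Since $a_i\vee x_m\to a_i\vee x$, we have $(a_i\vee x)\wedge\hat x=0$ for all $i$. Thus $E_x\subset\hat x\wedge V$, and both spaces have dimension $k$. □

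THEOREM 4.1. *There are a vector space $V$, pairwise independent vectors $\hat x$ $(x\in K)$ spanning $V$, linear surjections $B_y:V\to X$ with kernel $\mathbb R\hat y$, and a symmetric nowhere zero function $\sigma$ such that*

$$\eta(x,y)=\sigma(x,y)B_y\hat x\qquad(x\ne y).\tag{4.3}$$

*Proof.* We first compare two models $(V,\theta,\hat x)$ and $(V',\theta',\hat x')$ of a flat $F$. Take a frame $(a_i)$ and a point $o$ on none of its facets. Scale so that $\hat o=\sum\hat a_i$ and $\hat o'=\sum\hat a_i'$, and define a linear map $g$ by $g\hat a_i=\hat a_i'$.

The map $\theta^{-1}\circ\theta'\circ\Lambda^2g$ multiplies $\hat a_i\wedge\hat a_j$ by a scalar $m_{ij}=m_{ji}$. It also preserves $\mathbb R(\hat a_i\wedge\hat o)$, so $m_{ij}$ does not depend on $j$. Hence it is a scalar map, and $g(\mathbb R\hat x)=\mathbb R\hat x'$ for all $x\in F$. The latter property, applied to the $a_i$ and $o$, determines $g$ up to a scalar.

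If $F\subset F'$, the natural map $W_F\to W_{F'}$ is injective by Lemma 4.1. A model of $F'$ restricts to a model of $F$ on the span $V_0$ of the vectors of a frame $(a_i)$ of $F$. Indeed, $\theta(\Lambda^2V_0)=W_F$. For $x\in F$, the relation $\hat a_0\wedge\hat x\in\Lambda^2V_0$ gives $\hat x\in V_0$, and the $x\vee a_i$ span $\theta(\hat x\wedge V_0)$.

Fix a flat $F_0$ of rank two and a point $o\in F_0$. For each flat $F\supset F_0$, choose a model $(V_F,\theta_F)$ and a vector $\hat o_F$ representing $o$. For $F\subset F'$, there is a unique linear injection $V_F\to V_{F'}$ which respects the subspaces $\mathbb R\hat x$ and sends $\hat o_F$ to $\hat o_{F'}$. By uniqueness these injections are compatible. Rescale the $\theta_F$ so that they agree on $\Lambda^2V_{F_0}$. Then they are compatible too.

The flats containing $F_0$ form a directed family with union $K$, and $\bigcup_FH_x(F)=X$ by (R2). Passing to direct limits, we obtain an isomorphism $\theta:\Lambda^2V\to W$ and injections $\iota_x:X\to W$ with $\iota_xX=\theta(\hat x\wedge V)$. Put $B_yv=\iota_y^{-1}\theta(\hat y\wedge v)$, and define $\sigma$ by $y\vee x=\sigma(x,y)\theta(\hat y\wedge\hat x)$. This gives (4.3). The function $\sigma$ is symmetric because both products are skew. □

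## 5. Invariant Monotonicity and Classical Monotonicity

In this section we turn the homogeneous coordinates into a change of variables and obtain the classification.

THEOREM 5.1. *Let $K$ be a non-empty connected open subset of a real Banach space $X$ with $\dim X\ge2$, and let $\eta$ satisfy Assumption R. Then the following assertions are equivalent:*

(1) *$\eta$ has the extension property.*

(2) *There are a homeomorphism $\varphi$ of $K$ onto an open subset of $X$, isomorphisms $A(y)$ of $X$ with $(y,v)\mapsto A(y)v$ continuous, and a continuous symmetric positive function $s$, defined for $x\neq y$, such that*

$$\eta(x,y)=s(x,y)A(y)\big(\varphi(x)-\varphi(y)\big)\qquad(x\ne y).$$

*Proof.* Lemma 2.2 gives (2) ⇒ (1). Assume (1), and take the representation (4.3). We may multiply each pair $(\hat x,B_x)$ by a non-zero number $t_x$. This replaces $\sigma(x,y)$ by $\sigma(x,y)/(t_xt_y)$.

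*Step 1. The space $V$ has a complete norm for which every $B_y$ is bounded.* This is clear in finite dimension. Otherwise, put $N_y=\{\xi\circ B_y:\xi\in X^*\}$.

A linear functional $\psi$ on $V$ with $\psi(\hat y)=0$ equals $\xi\circ B_y$ for a linear functional $\xi$ on $X$, and

$$\{x:\psi(\hat x)=0\}=e_y^{-1}(\ker\xi).$$

By (R3), this set is closed in $K$ if and only if $\xi$ is continuous. Consequently an element of $N_y$ which vanishes at $\hat z$ belongs to $N_z$.

Fix $a\ne b$ and $\psi_0\in N_b$ with $\psi_0(\hat a)=1$. Identify $V$ with the Banach space $\mathbb R\times X$ by $(\psi_0,B_a)$. Then $V^*=\mathbb R\psi_0+N_a$ contains $N_a$ and $N_b$.

If $\hat y,\hat z,\hat z'$ are independent, each element of $N_y$ is the sum of two elements of $N_y$ which vanish at $\hat z$ and $\hat z'$, respectively. Hence $N_y\subset N_z+N_{z'}$. This gives $N_c\subset V^*$ whenever $\hat c\notin\operatorname{span}\{\hat a,\hat b\}$. Using the pair $a,c$, we get $N_y\subset V^*$ for the remaining $y$. By the closed graph theorem, each $B_y$ is bounded.

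*Step 2. We can make $x\mapsto\hat x$ continuous and $\sigma$ positive.* Given $x_0$, choose $a,b$ such that $\hat a,\hat b,\hat x_0$ are independent. Choose $\psi\in V^*$ vanishing at $\hat a$ and $\hat b$ but not at $\hat x_0$. Write $\psi=\xi\circ B_a$ with $\xi\in X^*$. Near $x_0$ we have $\psi(\hat x)\ne0$ and

$$B_a\big(\hat x/\psi(\hat x)\big)=e_a(x)/\langle\xi,e_a(x)\rangle,$$

and there is a similar formula for $b$. Since $\|B_av\|+\|B_bv\|$ is an equivalent norm on $V$, the map $\hat x/\psi(\hat x)$ is continuous near $x_0$. Thus continuous unit representatives exist locally.

Fix $o$, normalize $\|\hat x\|=1$, and choose the signs so that $\sigma(x,o)>0$ for $x\ne o$. By (4.3), $\hat x$ is continuous on $K\setminus\{o\}$. Punctured balls are connected, so $\hat x$ tends to one of $\pm\hat o$ as $x\to o$. After changing the sign of $(\hat o,B_o)$ if necessary, $\hat x$ is continuous on $K$.

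Each $\sigma(\cdot,y)$ is now continuous and non-zero on the connected set $K\setminus\{y\}$. By symmetry, $\sigma$ has constant sign. If it is negative, replace every $B_y$ by $-B_y$.

*Step 3. For every open $N\subset K$, the cone $\{t\hat x:t>0,\ x\in N\}$ is open in $V$.* Given $x_0\in N$, choose $y\ne x_0$ and $\psi\in V^*$ positive at $\hat x_0$ and $\hat y$. The operator $B_y$ maps $\{\psi=1\}$ homeomorphically onto $X$. So it suffices to show that the continuous injection $\chi(x)=B_y\hat x/\psi(\hat x)$ maps small neighbourhoods of $x_0$ onto neighbourhoods of $\chi(x_0)$.

In finite dimension this is invariance of domain. In infinite dimension, use $w=e_y(x)$ as a coordinate near $w_0=e_y(x_0)\ne0$. Then $\chi=h(w)w$ with $h$ positive and continuous. By injectivity, $r\mapsto rh(rw_0)$ is strictly monotone near $1$. For fixed $r_1<1<r_2$ near $1$, the number $h(w_0)$ therefore lies strictly between $r_1h(r_1w)$ and $r_2h(r_2w)$ for all $w$ near $w_0$. By the intermediate value theorem, $\chi$ takes the value $h(w_0)w$ on the segment from $r_1w$ to $r_2w$. This proves the assertion.

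*Step 4. Some $\psi\in V^*$ is positive at every $\hat x$.* By Step 3 and the Hahn–Banach theorem, it suffices to exclude a relation $\sum_{i=1}^m\alpha_i\hat x_i=0$ with all $\alpha_i>0$. Take one with $m$ minimal. Then $m\ge3$, and any $m-1$ of the vectors are independent.

Applying $B_{x_m}$ gives a positive relation among the $e_{x_m}(x_i)$, $i<m$. By (2.1) at $x_1$, the vector $B_{x_1}\hat x_m$ is a non-negative combination of the independent vectors $B_{x_1}\hat x_j$, $1<j<m$. But the original relation shows that its coefficients are $-\alpha_j/\alpha_m<0$, a contradiction.

*Step 5. Conclusion.* Rescale so that $\psi(\hat x)=1$ for all $x$, and put

$$\varphi(x)=B_o\hat x,\qquad A(y)=B_y\circ(B_o|_{\ker\psi})^{-1},\qquad s=\sigma.$$

Since $B_y\hat x=B_y(\hat x-\hat y)$, the formula in (2) holds. By Steps 2 and 3, $\varphi$ is a homeomorphism onto an open set.

For $x\neq y_0$, the map $y\mapsto B_y\hat x=\eta(x,y)/\sigma(y,x)$ is continuous at $y_0$. These vectors $\hat x$ span $V$ by Step 3, so $y\mapsto A(y)v$ is continuous for every $v$. The uniform boundedness principle gives joint continuity, and the continuity of $s$ follows. □

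REMARK 5.1. By Lemma 2.2 and Theorem 5.1, a regular kernel with the extension property has no invariant monotone maps other than the maps $x\mapsto (A(x)^*)^{-1}S(\varphi(x))$ with $S$ monotone. If $\eta$ is also skew, that is, $\eta(x,y)=-\eta(y,x)$, then the transformed kernel $(p,q)\mapsto A(\varphi^{-1}(q))(p-q)$ is skew, continuous and affine in the first argument. These are the conditions on the kernel in Theorem 6.2 of Jabarootian and Zafarani (2006). For regular skew kernels they are therefore necessary for the extension property, up to $\varphi$ and $s$.

## 6. Applications

In this section we decide when the inclusion $p\in x+T(x)$ is solvable for every maximal invariant monotone map $T$. Let $K=X$ be a real Hilbert space, identified with its dual. As in the theory of variational-like inclusions, $\eta$ is called *strongly monotone* and *Lipschitz* if there are $\delta,\tau>0$ such that

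$$\langle\eta(x,y),x-y\rangle\ge\delta\|x-y\|^2,\qquad\|\eta(x,y)\|\le\tau\|x-y\|.\tag{6.1}$$

For a skew kernel, invariant monotonicity reads $\langle u-v,\eta(x,y)\rangle\ge0$ for $(x,u),(y,v)\in T$.

THEOREM 6.1. *Let $X$ be a real Hilbert space with $\dim X\ge2$, and let $\eta:X\times X\to X$ be continuous, skew and satisfy (6.1). If $\dim X=\infty$, suppose also that each $\eta(\cdot,y)$ is a homeomorphism of $X$ onto $X$. Then the following assertions are equivalent:*

(1) *$I+T$ is surjective for every maximal invariant monotone map $T$.*

(2) *$\eta$ has the extension property.*

(3) *There are a homeomorphism $\varphi$ of $X$ onto $X$ and a symmetric positive function $s$ such that $\eta(x,y)=s(x,y)(\varphi(x)-\varphi(y))$ for $x\ne y$.*

*Proof.* If $R>0$, $\|z\|\le R$ and $\|x\|\ge R(1+2\tau/\delta)$, then (6.1) gives

$$\langle\eta(z,x),-x\rangle\ge\delta\|z-x\|^2-\tau R\|z-x\|\ge R\|\eta(z,x)\|>0.\tag{6.2}$$

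(1) ⇒ (2). Let $G=\{(x_i,u_i)\}$ be finite and invariant monotone, and let $y\in X$. We have

$$\langle x-u_i,\eta(x,x_i)\rangle\ge\delta\|x-x_i\|^2-\tau\|x_i-u_i\|\,\|x-x_i\|.$$

So $G\cup\{(x,x):\|x\|\ge R\}$ is invariant monotone for large $R$. By Zorn's lemma it has a maximal extension $T$.

Let $(z,u)\in T$ with $u\ne0$. Put $r=R+\|z\|$ and $x=z+r\operatorname{dir}u$. Then $(x,x)\in T$, and

$$\delta r\|u\|\le\langle u,\eta(x,z)\rangle\le\langle x,\eta(x,z)\rangle\le\tau r\|x\|.$$

Hence $\|u\|\le(\tau/\delta)(R+2\|z\|)$ on $T$.

For $\lambda>0$, the map $\lambda T$ is maximal, so $y=z_\lambda+\lambda u_\lambda$ for some $(z_\lambda,u_\lambda)\in T$. The last estimate shows that $u_\lambda$ stays bounded as $\lambda\to0$, and so $z_\lambda\to y$. By continuity of $\eta$, any weak cluster point $v$ of $u_\lambda$ makes $G\cup\{(y,v)\}$ invariant monotone.

(2) ⇒ (3). The kernel is regular. Only (R2) in finite dimension needs comment. By (6.1), the map $d\mapsto\operatorname{dir}\eta(y+rd,y)$ of the unit sphere is homotopic to the identity for each $r>0$, and hence surjective.

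Take $\varphi,A,s$ from Theorem 5.1. Put $\Omega=\varphi(X)$, and translate $\varphi$ so that $\varphi(o)=0$ for some point $o$.

For every $y$ and $v$, the set $\{x:\eta(x,y)\in[0,\infty)v\}$ meets closed balls in compact sets. This is clear in finite dimension. In infinite dimension it follows from (6.1) and the continuity of $\eta(\cdot,y)^{-1}$. We deduce the following fact.

(∗) If the points $\varphi(x_m)$ lie on a half-line starting at a point of $\Omega$ and have no cluster point in $\Omega$, then $\|x_m\|\to\infty$.

The set $\Omega$ is convex. Otherwise, approach the first point at which a segment from $\varphi(y)$ to $\varphi(y')$ leaves $\Omega$. By (∗), we obtain points $x$ of arbitrarily large norm such that $\eta(y,x)$ and $\eta(y',x)$ have opposite directions. This contradicts (6.2).

Put $V=\mathbb R\times X$, $\hat x=(1,\varphi(x))$ and $B_y(t,q)=A(y)(q-t\varphi(y))$. Skewness gives $B_y\hat x=-B_x\hat y$. Since the $\hat x$ span $V$, there is a skew bilinear map $\omega:V\times V\to X$ with $\omega(\hat y,\cdot)=B_y$.

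Let $P\subset V$ be a three-dimensional subspace containing $\hat o$, and put $C=P\cap\{t\hat x:t>0,\ x\in X\}$. This is an open convex cone in $P$. Let $p\ne0$ be a boundary point of $C$ in $P$. For $\varepsilon>0$, the vector $p+\varepsilon\hat o$ is a positive multiple of some $\hat x_\varepsilon$. By (∗), $\|x_\varepsilon\|\to\infty$ as $\varepsilon\to0$. By (6.1), for every $z$,

$$\langle\omega(\hat z,p+\varepsilon\hat o),x_\varepsilon-z\rangle\ge\frac\delta\tau\|\omega(\hat z,p+\varepsilon\hat o)\|\,\|x_\varepsilon-z\|.$$

Divide by $\|x_\varepsilon\|$, and let $d$ be a weak cluster point of $\operatorname{dir}x_\varepsilon$. We obtain

$$\langle\omega(v,p),d\rangle\ge\frac\delta\tau\|\omega(v,p)\|\tag{6.3}$$

for $v\in C$. Since $\omega(p,p)=0$, this also holds on the closure of $C+\mathbb Rp$, which is the tangent cone at $p$.

Call $p$ *smooth* if $C$ has a unique supporting plane $\ker n_p$ at $p$, and normalize $n_p(\hat o)=1$. The tangent cone is then a half-space. Applying (6.3) to $\pm v$ shows that $\omega(v,p)=0$ on $\ker n_p$. Thus

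$$\omega(v,p)=n_p(v)\,\omega(\hat o,p)\qquad(v\in P).$$

Fix a smooth point $p$. For each smooth point $p'\notin\operatorname{span}\{\hat o,p\}$, skewness gives

$$n_p(p')\,\omega(\hat o,p)=-n_{p'}(p)\,\omega(\hat o,p').$$

The vectors $\omega(\hat o,p)$ and $\omega(\hat o,p')$ are independent, because $\ker B_o=\mathbb R\hat o$. So $n_p(p')=0$.

The boundary of $C$ is the graph, in the direction $\hat o$, of a finite convex function on a plane. Such a function is differentiable almost everywhere, so the points $p'$ above are dense in the boundary. It follows that $C=\{n_p>0\}$. As the first coordinate is positive on $C$, we have $\ker n_p=P\cap(\{0\}\times X)$. This plane contains $p$, and $\omega(\cdot,p)$ vanishes on it. Hence the skew map $\omega$ vanishes on every pair of its vectors.

Since $P$ was arbitrary, $\Omega=X$ and $\omega$ vanishes on $(\{0\}\times X)^2$. Therefore $A(y)q=\omega(\hat y,(0,q))=A(o)q$ for all $y$ and $q$. Replacing $\varphi$ by $A(o)\varphi$ gives (3).

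(3) ⇒ (1). Let $T$ be maximal invariant monotone. Then $S=T\circ\varphi^{-1}$ is maximal monotone. The map $\varphi^{-1}$ is continuous, and it is monotone by (6.1). By Lemma 2.1, it suffices to show that the inverse of $S+\varphi^{-1}=(I+T)\circ\varphi^{-1}$ is bounded on bounded sets.

Fix $(x_0,u_0)\in T$. If $p\in z+T(z)$, then invariant monotonicity and (6.1) give

$$\|z-x_0\|\le\frac\tau\delta\|p-x_0-u_0\|.$$

It remains to bound $\varphi$ on a ball $\|z\|\le R$. Fix $x$ as in (6.2). Applying (6.2) to $x$ and $-x$ yields

$$\langle\varphi(x)-\varphi(z),x\rangle\ge R\|\varphi(z)-\varphi(x)\|,\qquad\langle\varphi(z)-\varphi(-x),x\rangle\ge0.$$

Adding these, we get $R\|\varphi(z)-\varphi(x)\|\le\langle\varphi(x)-\varphi(-x),x\rangle$, which completes the proof. □

COROLLARY 6.1. *Under the hypotheses of Theorem 6.1, suppose that $\eta(x,y)=x-y+o(\|x-y\|)$ as $x\to y$, for each $y$. Then assertion (1) holds if and only if $\eta(x,y)$ is a positive multiple of $x-y$ for all $x\ne y$. In that case invariant monotonicity is ordinary monotonicity.*

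*Proof.* Sufficiency follows from (3) with $\varphi=I$, where the factor $s$ is symmetric by skewness. Conversely, take $\varphi$ from (3). Fix $y$, a unit vector $d$ and $\xi\perp d$, and put

$$h(t)=\langle\varphi(y+td),d\rangle,\qquad g(t)=\langle\varphi(y+td),\xi\rangle.$$

By (6.1), the continuous function $h$ is strictly increasing. By the hypothesis, $(g(t')-g(t))/(h(t')-h(t))\to0$ as $t'\to t$. Hence $g\circ h^{-1}$ has derivative zero, and $g$ is constant. So $\varphi(y+td)-\varphi(y)$ is a positive multiple of $td$ for $t\neq0$. □

EXAMPLE 6.1. Let $a,b\in X$ be orthonormal, let $0<\varepsilon<1/2$, and put

$$\eta(x,y)=x-y+\varepsilon\big(\sin\langle x-y,a\rangle-\langle x-y,a\rangle\big)b.$$

This smooth kernel satisfies the hypotheses of Corollary 6.1 with $\delta=1-2\varepsilon$ and $\tau=1+2\varepsilon$, but it is not always parallel to $x-y$. Hence, however small $\varepsilon$ is, $I+T$ fails to be surjective for some maximal invariant monotone map $T$.

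EXAMPLE 6.2. On $\mathbb R^3$, let $\eta(x,y)=x-y+x\times y$. This kernel has the form (1.1) with $s=1$, $\varphi=I$ and $A(y)v=v+v\times y$. It is regular, skew and strongly monotone, and it has the extension property. For orthonormal $a,b$, the vectors $\eta(a,0),\eta(b,a),\eta(0,b)$ are independent, so assertion (3) of Theorem 6.1 fails. Thus the operators $A(y)$ cannot be omitted from Theorem 5.1, and the Lipschitz bound cannot be omitted from Theorem 6.1.

REMARK 6.1. In finite dimension, Theorem 6.1 covers every continuous skew kernel satisfying (6.1). In infinite dimension, its additional hypothesis holds, for example, when each $\eta(\cdot,y)$ is a strongly monotone map in the usual sense. We do not know whether this hypothesis, or condition (R3) in Theorem 5.1, can be removed.
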